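# A SHORT PROOF OF THE LEHRER–SMORODINSKY MERGING THEOREM

Claude

*Autonomous unpublished manuscript*

A true measure $\mu$ and a belief $\tilde\mu$ are updated along a refining sequence of finite or countable partitions. Lehrer and Smorodinsky (1996) proved that $\tilde\mu$ almost weakly merges to $\mu$ if, $\mu$-almost surely, the likelihood ratio of $\tilde\mu$ to $\mu$ decays at most subexponentially along a set of times of density one. We give a short proof of this theorem in its full generality. It rests on multiplying the returns of two opposite bets on a single event, and uses no relative entropy, Hellinger distance, law of large numbers or martingale convergence. When the posteriors are almost surely defined, the method also yields the necessary and sufficient condition found by the same authors.

*Key words.* Merging of opinions, almost weak merging, likelihood ratio, fair bets.

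**1. Introduction.** An agent holds a belief $\tilde\mu$ about a process that is governed by $\mu$. At time $n$ he learns which atom $P_n$ of a partition has occurred, and he forecasts by $\tilde\mu(\cdot|P_n)$. The question is when these forecasts approach the correct ones. If $\mu\ll\tilde\mu$ they do so almost surely, uniformly over all events (Blackwell and Dubins 1962). Kalai and Lehrer (1994) considered only events that are decided within a fixed number of periods. Lehrer and Smorodinsky (1996) also allowed errors on a set of periods of density zero, and called the resulting notion almost weak merging. By their main theorem, it suffices that the ratio $\tilde\mu(P_n)/\mu(P_n)$ almost surely decay at most subexponentially along a set of periods of density one.

The original proof works with the logarithms of the one-period likelihood ratios. It truncates them, proves entropy inequalities that survive the truncation, bounds second moments, and applies a strong law of large numbers. Horizons longer than one period are left to a separate reduction. Ryabko and Hutter (2006) also use entropy and a strong law, for finite alphabets and under a stronger, uniform bound on the ratio.

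The shortest earlier route that we know is through Hellinger integrals. It goes back to Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977), and was made pathwise by Vovk (1987; 2009, Theorem 2). In Vovk's argument a gambler keeps one account with each of two forecasters. He stakes on every outcome in proportion to the geometric mean of its two probabilities, normalized by the Hellinger integral. A further inequality, which compares that integral with total variation, shows that disagreement makes the product of the accounts grow; see Shafer and Vovk (2019, §10.7) and Vovk (2024, §4.1 and inequality (9)). The theorem of Lehrer and Smorodinsky can be deduced from this.

We keep Vovk's two accounts and dispense with the Hellinger integral. The gambler takes the event on which the forecasts differ most, sells it at the higher price and buys it at the lower. The sum of his two returns does not depend on the outcome, and one multiplication bounds their product in terms of the forecast error itself. Thus there is no auxiliary distance to introduce and then compare with the error, and no normalizing constant. The returns lie between $1/2$ and $3/2$, however singular the forecasts are.

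The other ingredients are familiar. Bets of this linear form underlie the game-theoretic strong law (Shafer and Vovk 2001, Chapter 3). Testing two forecasters where they disagree is the idea of Dawid (1985), and Kalai, Lehrer and Smorodinsky (1999) relate such calibration tests to merging. Spacing the bets so that they do not overlap is standard, and is done in Vovk (2024). Our contribution is the use of the pair of bets (2) below to shorten the proofs. The theorems themselves are due to Lehrer and Smorodinsky.

Section 2 contains the definitions and the statement, and §3 the complete proof. Section 4, which is not needed for the main theorem, treats the necessary and sufficient condition.

**2. Definitions and main result.** Let $\mu$ and $\tilde\mu$ be probability measures on a measurable space $\Omega$, with expectations $E$ and $\tilde E$.

DEFINITION 1. A *filtration* is a sequence $\mathscr P_1,\mathscr P_2,\dots$ of finite or countable measurable partitions of $\Omega$, each refining its predecessor. We put $\mathscr P_0=\{\Omega\}$. The unions of atoms of $\mathscr P_n$ form the $\sigma$-field $\mathscr F_n$, and $P_n(\omega)$ is the atom in which $\omega$ lies.

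One filtration is fixed from now on. The *likelihood ratio* is
$$L_n(\omega)=\frac{\tilde\mu(P_n(\omega))}{\mu(P_n(\omega))},$$
taken to be $0$ where the denominator vanishes.

DEFINITION 2. For $B\subseteq\mathbb N$ let $\mathrm{UD}(B)=\limsup_m |B\cap[1,m]|/m$. If $\mathrm{UD}(B)=0$, then $B$ is called *sparse* and its complement *full*.

DEFINITION 3. We say that $\tilde\mu$ *almost weakly merges* (AWM) to $\mu$ if, for every integer $l\ge1$, every $\varepsilon>0$ and $\mu$-a.e. $\omega$, the times $k$ at which
$$|\mu(A|P_k(\omega))-\tilde\mu(A|P_k(\omega))|<\varepsilon\quad\text{for all }A\in\mathscr F_{k+l}\tag{1}$$
form a full set.

THEOREM 1 (Lehrer and Smorodinsky 1996). *Suppose that for $\mu$-a.e. $\omega$ some full set $\mathbb N'$, which may depend on $\omega$, satisfies*
$$\liminf_{n\in\mathbb N'}L_n(\omega)^{1/n}\ge1.$$
*Then $\tilde\mu$ almost weakly merges to $\mu$.*

REMARK 1. If either measure vanishes on $P_k(\omega)$, then $L_n(\omega)=0$ for all $n\ge k$. Hence the posteriors in (1) are defined at every $\omega$ that satisfies the hypothesis.

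EXAMPLE 1 (see Ryabko and Hutter 2006, §3). Let $\mu$ describe independent tosses of a coin with parameter $\theta$, and let $\tilde\mu$ be the uniform mixture over all parameters. A history of length $n$ with $j$ heads has $\mu$-probability at most $1/\binom nj$ and $\tilde\mu$-probability $1/\big((n+1)\binom nj\big)$. So $L_n\ge1/(n+1)$ $\mu$-a.s., and the theorem applies although the two measures are mutually singular.

**3. Proofs.** The only limit result we need is the following standard fact.

LEMMA 1. *If $Z_n\ge0$ and $EZ_n\le1$ for all $n$, then $\mu$-a.s. $Z_n\le n^2$ for all large $n$.*

PROOF. The series $\sum Z_n/n^2$ has finite expectation, so its terms tend to zero almost surely. □

PROOF OF THEOREM 1. Fix $l\ge1$.

*Step 1. Two bets.* Let $P\in\mathscr P_k$ have positive probability under both measures. Let $A$ be the union of the atoms $Q\in\mathscr P_{k+l}$ with $\mu(Q|P)>\tilde\mu(Q|P)$, and put $p=\mu(A|P)$ and $q=\tilde\mu(A|P)$. The event $A$ maximizes $\mu(\cdot|P)-\tilde\mu(\cdot|P)$ over $\mathscr F_{k+l}$, and taking complements reverses the sign of this difference. So $p-q$ is the largest value of the left side of (1). On $P$ define
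$$d_k=p-q,\qquad X_k=1+\frac{d_k}{2}\,(p-\mathbf 1_A),\qquad Y_k=1+\frac{d_k}{2}\,(\mathbf 1_A-q).\tag{2}$$
On the remaining atoms of $\mathscr P_k$ put $d_k=0$ and $X_k=Y_k=1$.

The variables $X_k,Y_k$ are $\mathscr F_{k+l}$-measurable and take values in $[1/2,3/2]$. Each is fair under its own measure:
$$E(X_k|\mathscr F_k)=1,\qquad \tilde E(Y_k|\mathscr F_k)=1.\tag{3}$$
The numbers $p-\mathbf 1_A$ and $\mathbf 1_A-q$ have sum $d_k$ and product at least $-1$. Therefore
$$X_kY_k\ \ge\ 1+\frac{d_k^2}{2}-\frac{d_k^2}{4}\ =\ 1+\frac{d_k^2}{4}.\tag{4}$$

*Step 2. Compounding.* Fix a residue class $D\subseteq\mathbb N$ modulo $l$, let $D_n=\{k\in D: k+l\le n\}$, and put
$$U_n=\prod_{k\in D_n}X_k,\qquad V_n=\prod_{k\in D_n}Y_k.$$
In each product, the factors with index smaller than $k\in D$ are $\mathscr F_k$-measurable. So (3) lets us remove the factors one at a time, starting from the last, and $EU_n=\tilde EV_n=1$. Since $V_n$ is constant on each atom of $\mathscr P_n$,
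$$E(V_nL_n)=\sum_{P\in\mathscr P_n:\ \mu(P)>0}V_n(P)\,\tilde\mu(P)\le\tilde EV_n=1.$$
Apply Lemma 1 to $U_n$ and to $V_nL_n$. By (4), $\mu$-a.s. for all large $n$,
$$L_n\prod_{k\in D_n}\Big(1+\frac{d_k^2}{4}\Big)\ \le\ U_n\cdot V_nL_n\ \le\ n^4.\tag{5}$$

*Step 3. Counting.* Fix $\omega$ satisfying (5) and the hypothesis. Let $\varepsilon,\eta>0$ and $B=\{k\in D:d_k(\omega)\ge\varepsilon\}$. For every large $m$, the full set $\mathbb N'$ contains some $n\in[m+l,2m]$, and this $n$ satisfies $L_n\ge e^{-\eta n}$. Hence (5) gives
$$(1+\varepsilon^2/4)^{|B\cap[1,m]|}\ \le\ n^4/L_n\ \le\ (2m)^4e^{2\eta m}.$$
Taking $m$th roots, we get $(1+\varepsilon^2/4)^{\mathrm{UD}(B)}\le e^{2\eta}$. As $\eta$ is arbitrary, $B$ is sparse. There are only $l$ residue classes, so $\mu$-a.s. the set $\{k:d_k\ge\varepsilon\}$ is sparse. This is the set of times at which (1) fails. □

REMARK 2. Inequality (5) holds for every pair of measures, since the hypothesis enters only in Step 3. The Hellinger stakes give a better constant, with $e^{d_k^2}$ in place of $1+d_k^2/4$ (Vovk 2024, inequality (9)), but the constant plays no part in the theorem.

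**4. The necessary and sufficient condition.** In this section we assume that every atom of positive $\mu$-probability has positive $\tilde\mu$-probability. This says exactly that the posteriors of $\tilde\mu$ are $\mu$-a.s. defined. Put $r_j=L_j/L_{j-1}$, so that $E(r_j|\mathscr F_{j-1})\le1$, and for $\delta>0$ let
$$L_n^{(\delta)}=\prod_{j=1}^n\max\{r_j,\delta\}.$$
In the notation of Lehrer and Smorodinsky this is $\tilde\phi_n^{\delta}(P_n)/\mu(P_n)$.

PROPOSITION 1. *Under the assumption of this section, if $\tilde\mu$ almost weakly merges to $\mu$, then $\liminf_n(L_n^{(\delta)})^{1/n}\ge1$ $\mu$-a.s. for every $\delta>0$.*

PROOF. Take $d_k$ as in (2), with $l=1$, so that $E((1-r_{k+1})^+|\mathscr F_k)=d_k$. For every $r\ge0$,
$$\frac1{\max\{r,\delta\}}\le1+\frac{(1-r)^+}{\delta}.$$
Hence the $k$th factor of
$$Z_n=\prod_{k=0}^{n-1}\frac{1}{\max\{r_{k+1},\delta\}\,(1+d_k/\delta)}$$
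has conditional expectation at most $1$ given $\mathscr F_k$, and $EZ_n\le1$. By Lemma 1, $\mu$-a.s. for all large $n$,
$$L_n^{(\delta)}\ge n^{-2}\exp\Big(-\frac1\delta\sum_{k<n}d_k\Big).$$
Since $0\le d_k\le1$, AWM implies $\sum_{k<n}d_k=o(n)$ $\mu$-a.s. Now take $n$th roots. □

THEOREM 2 (Lehrer and Smorodinsky 1996). *Under the assumption of this section, $\tilde\mu$ almost weakly merges to $\mu$ if and only if $\liminf_n(L_n^{(\delta)})^{1/n}\ge1$ $\mu$-a.s. for every $\delta>0$.*

PROOF. Necessity is Proposition 1. For sufficiency fix $l$ and $D$, and keep the notation of §3. Expanding $\prod_j(r_j+\delta)$ gives
$$V_nL_n^{(\delta)}\le\sum_{S\subseteq\{1,\dots,n\}}\delta^{|S|}\,V_n\prod_{j\le n,\ j\notin S}r_j .$$
Fix $S$. The intervals $(k,k+l]$, $k\in D_n$, are disjoint, so at most $|S|$ of them meet $S$. For each that does, bound $Y_k$ by $2$. What remains of $V_n\prod_{j\notin S}r_j$ is a product of blocks $Y_kr_{k+1}\cdots r_{k+l}$ and single factors $r_j$, belonging to disjoint time intervals. Each has conditional $\mu$-expectation at most $1$ given the information at the start of its interval. For a block this holds because
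$$E(Y_kr_{k+1}\cdots r_{k+l}|\mathscr F_k)\le\tilde E(Y_k|\mathscr F_k)=1.$$
Consequently
$$E\big(V_nL_n^{(\delta)}\big)\le\sum_S(2\delta)^{|S|}=(1+2\delta)^n.$$
Apply Lemma 1 to $U_n$ and to $V_nL_n^{(\delta)}/(1+2\delta)^n$. By (4), $\mu$-a.s. for all large $n$,
$$L_n^{(\delta)}\prod_{k\in D_n}\Big(1+\frac{d_k^2}{4}\Big)\le n^4(1+2\delta)^n.$$
Taking $n$th roots and using the hypothesis, we find that $B=\{k\in D:d_k\ge\varepsilon\}$ satisfies $(1+\varepsilon^2/4)^{\mathrm{UD}(B)}\le1+2\delta$. Letting $\delta$ tend to $0$ along a sequence shows that $B$ is $\mu$-a.s. sparse. Taking the union over the $l$ residue classes gives AWM. □
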